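# Minimum cost flow with $O(n^{2+\varepsilon})$ additions and comparisons on the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaling out-of-kilter algorithm and Orlin's strongly polynomial algorithm have worst-case bounds of at least $m^2$ arithmetic operations on the costs, capacities and supplies of a network with $n$ nodes and $m$ arcs. For every fixed $\varepsilon>0$, we describe a randomized algorithm that finds an exact minimum cost flow in a network with real data and no parallel arcs, using an expected $O(n^{2+\varepsilon})$ additions, subtractions and comparisons on these data. For dense networks this is optimal up to the factor $n^{\varepsilon}$. The remaining work does not touch the data and takes expected time polynomial in $n$, of a degree that depends on $\varepsilon$. Thus we improve the number of operations on the data, but not the total running time.

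**Keywords:** network flow, minimum cost flow, comparison-addition model, scaling technique, strongly polynomial algorithm.

## 1. Introduction

Consider a directed network $G=(N,A)$ with $n$ nodes and $m$ arcs. An arc $e$ has a real cost $b(e)$ and a capacity $c(e)$ that is a positive real or $\infty$. A node $x$ has a real supply $v(x)$. The minimum cost flow problem is

$$\text{minimize}\quad \sum_{e\in A}b(e)f(e)$$

subject to

$$\sum_{e\text{ leaving }x}f(e)-\sum_{e\text{ entering }x}f(e)=v(x)\quad(x\in N),\qquad 0\le f(e)\le c(e)\quad(e\in A).$$

We make three assumptions:

1. $G$ has no loops and no parallel arcs, so $m<n^2$.
2. A feasible flow exists.
3. No directed cycle of infinite capacity has negative cost.

When the supplies and finite capacities are integers, $\bar c\ge1$ denotes an upper bound on them.

A *data operation* is an addition, subtraction or comparison of input numbers or of numbers obtained from them by such operations. The algorithm has no other access to these numbers. Everything else is *bookkeeping*: computation on graphs and on integers that the algorithm constructs from the outcomes of comparisons.

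Multiplication by an integer of size $n^{O(1)}$ takes $O(\log n)$ data operations. So does finding $\lfloor p/q\rfloor$ when $|p/q|\le n^{O(1)}$. A quotient of a real by such an integer is stored as a pair.

We prove that $O(n^{2+\varepsilon})$ data operations suffice in expectation, with polynomial bookkeeping. For integer supplies and capacities and real costs, the number is also $O(m\log^3n+n^{1+\varepsilon}(1+\log\bar c))$. Both bounds are stated in Theorem 4.1.

A *cycle* is a simple cycle of the underlying undirected multigraph, with a direction of traversal. Its cost $b(C)$ counts backward arcs with a minus sign.

To break ties, give the $i$-th arc the secondary cost $2^i$ and order flows and cycles lexicographically by the two costs. The words *optimal* and *negative* refer to this order. No cycle has secondary cost zero. Hence the optimal flow $f^*$ is unique, and the *interior* arcs, those with $0<f^*(e)<c(e)$, form a forest.

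We use two standard facts (Ahuja, Magnanti and Orlin, 1993). A feasible flow is optimal exactly when it has no negative residual cycle. The difference of two flows decomposes into paths and cycles that agree with it in sign on every arc.

The next lemma is a network form of the proximity theorems of Cook et al. (1986).

**LEMMA 1.1** *Let $g,g'$ be the optimal flows of two problems with the same multigraph and costs, in which no cycle has secondary cost zero. Let their supplies be $v,v'$ and their capacities $c,c'$, infinite on the same arcs. Then, summing over finite capacities,*

$$\|g-g'\|_\infty\le\|v-v'\|_1+\|c-c'\|_1 .$$

*Proof.* Decompose $g'-g$. The paths carry at most $\|v-v'\|_1$ in total. A cycle of the decomposition cannot be residual for $g$ while its reverse is residual for $g'$, because one of the two is negative. So it contains an arc with $g'(e)>g(e)=c(e)$ or $g(e)>g'(e)=c'(e)$. On that arc $|g(e)-g'(e)|\le|c(e)-c'(e)|$. The cycles therefore carry at most $\|c-c'\|_1$ in total. ■

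## 2. Earlier algorithms and two tools

Let $S(n,m)$ be the time for one shortest path computation with nonnegative lengths.

**THEOREM 2.1** (Ciupală, 2005) *For integer data, the scaling out-of-kilter algorithm finds a minimum cost flow in $O(m\log\bar c\;S(n,m))$ steps.*

Orlin (1993) obtained $O(m\log n\;S(n,m))$ steps for arbitrary data. These are also the bounds on the number of arithmetic operations performed on the data, and they are at least of order $n^4$ for dense networks. Up to logarithmic factors, Orlin's is the best published bound on this number known to us for a strongly polynomial algorithm.

The algorithms of Chen et al. (2022) and Wice (2026) take almost linear and near-linear total time for polynomially bounded integers. Our result adds nothing in that case. Their bounds grow with the length of the numbers and do not apply to real data.

Counting data operations separately goes back at least to Fredman (1976), who showed that $O(n^{5/2})$ of them suffice for all-pairs shortest paths. Our first tool comes from this line of work. Applied directly to all cycles of $G$, it would need about $mn$ comparisons and exponential bookkeeping, so we apply it only to short cycles. We include its authors' argument, since we also need the bound on bookkeeping.

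**THEOREM 2.2** (Kane, Lovett and Moran, 2019) *Let $\mathcal A$ be a set of $n^{O(1)}$ vectors in $\mathbb Z^m$, each with $O(1)$ nonzero entries of absolute value at most $W=n^{O(1)}$. The signs of all products $a\cdot b$, $a\in\mathcal A$, can be found with an expected $O(m\log^3n)$ data operations and expected polynomial bookkeeping.*

*Proof.* Choose $r=O(m\log n)$ with $2^{r-1}>(4Wr+1)^m$, and put $t=r+m$. The *record* of a list of vectors consists of the signs of their products with $b$ and the order of the absolute values of these products.

Any list of $t$ vectors contains one whose sign follows from the record of the others. If $m+1$ products vanish, one of those vectors is a linear combination of the other $m$. Otherwise, after changing signs, the list contains vectors with $0<a_1\cdot b\le\dots\le a_r\cdot b$. Two distinct subsets of the differences $a_{i+1}-a_i$ have the same sum. So for some $p$ and some $s_i\in\{-1,0,1\}$ we have $a_{p+1}-a_p=\sum_{i<p}s_i(a_{i+1}-a_i)$. Then

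$$a_{p+1}=a_1+\sum_{i<p}(1+s_i)(a_{i+1}-a_i),$$

and $a_{p+1}\cdot b>0$ follows from the record of $a_1,\dots,a_p$.

In each round, draw $2t$ independent uniform samples from the vectors of unknown sign, and find their record by sorting. Then use linear programming to find every sign implied by this record. By repeated use of the preceding paragraph, more than half of any $2t+1$ vectors have signs implied by the others. By symmetry, a round settles at least half of the unknown signs in expectation. There are $O(\log n)$ rounds in expectation, each using $O(m\log^2n)$ data operations. ■

The second tool is the distribution of spanning trees of low congestion obtained from the low-stretch trees of Abraham, Bartal and Neiman (2008).

**THEOREM 2.3** (Räcke, 2008; Andersen and Feige, 2009) *There is a positive integer $\alpha=O(\log^2n)$ with the following property. In any multigraph with at most $n$ nodes, one can sample in polynomial time a maximal spanning forest such that each edge lies on at most $\alpha$ fundamental cycles in expectation.*

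The cited result is stated for graphs with edge capacities. To obtain this form, merge parallel edges, use their number as the capacity, and represent each chosen edge by a uniformly random member of its class.

## 3. Networks with known integer bounds

In this section the supplies and the finite lower and upper bounds are integers of polynomial length, known to the bookkeeping. The problem is feasible, and only the costs are real.

Fix an even constant $h$ and put

$$\ell=2h+1,\qquad R=n(n\ell+\ell+1),\qquad Q=3R.$$

A cycle of $G$ is *short* if it has at most $\ell$ arcs. The *table* contains the sign of $p\,b(C)-p'b(C')$ for all short cycles $C,C'$ and all integers $|p|,|p'|\le4Q^2$. We construct it once, by Theorem 2.2. It gives the order of the numbers $|b(C)|$, and each ratio $b(C)/b(C')$ in $[-1,1]$ to within $1/(4Q^2)$.

We treat two cases together:

- **(a)** The network is any multigraph with at most $n$ nodes and $s\le n$ arcs. The table is not used, and all conditions below on short cycles are omitted.
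- **(b)** The network is $G$ with the costs $b$, and the table is available.

In case (b) we shall use only about $n$ data operations, however large $m$ is.

### 3.1. Fixing arcs

As in Tardos (1985), we repeatedly solve a problem with rounded costs and fix the flow on some arcs. The feasible flows that respect the fixed values form the *current face*. An arc is *live* if its flow is not constant on this face. Let $L$ be the set of live arcs. A cycle is live if all its arcs are.

We keep a set $H\subseteq L$ and store, for $e\in H$, the reduced cost $z(e)$ with respect to some node potentials. The same potentials define $z$ on all of $L$, but its other values are not stored. Initially $z=b$. The sum of $z$ along a live cycle $C$ is always $b(C)$.

In case (a), $H=L$. In case (b), the ends of every live arc are joined by a path of at most $2h$ arcs of $H$, with directions ignored. Section 3.2 explains how $H$ is maintained. We write $\mu$ for the largest $|b(C)|$ over live short cycles, or $0$ if there are none.

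The operation FIX$(\eta)$, for $\eta>0$, requires $|z|\le Q^2\eta$ on $H$ and $\mu\le Q^2\eta$. It has four steps.

1. Find integers $\tilde z(e)$, $e\in H$, with $|z(e)-\eta\tilde z(e)|\le\eta$. An arc already known to satisfy $|z(e)|\le\eta$ receives $0$ without any data operation.
2. In case (b), approximate $b(C)/\eta$ to within $1$ by an integer, for every live short cycle $C$. For this it suffices to find $\mu/\eta$ to within $1/4$ and consult the table. Each live arc outside $H$ forms a short cycle with arcs of $H$. Use this cycle to extend $\tilde z$, so that $|z-\eta\tilde z|\le\ell\eta$ on all of $L$.
3. Find an integral flow $\tilde g$ of minimum $\tilde z$-cost on the current face, together with optimal potentials. Fix at its value in $\tilde g$ every live arc whose reduced $\tilde z$-cost exceeds $n\ell+1$ in absolute value.
4. Update $L$ and $H$. For an arc entering $H$, compute $z$ from a short cycle that it forms with the previous $H$.

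FIX uses $O(\log n)$ data operations per arc rounded in step 1 and $O(1)$ per arc entering $H$. Step 2 uses $O(\log n)$ data operations, and none if $\eta=\mu/Q$.

The arguments of successive calls will satisfy $\eta_{t}\le\eta_{t-1}/2$, where $\eta_0=\infty$.

Let $g^*$ be the optimal flow of the problem. Let $L(\theta)$ be the set of arcs on which $g^*$ differs from some integral feasible flow of cost at most $b\cdot g^*+\theta$. These sets form a chain that does not depend on our random choices. Initially $L=L(\infty)$.

**LEMMA 3.1** *After FIX$(\eta)$, the current face contains every integral feasible flow of cost at most $b\cdot g^*+\eta$, every live cycle satisfies $|b(C)|\le R\eta$, and*

$$L(\eta)\subseteq L\subseteq L(R\eta).$$

*Proof.* Let $g$ be such a flow. By induction it belongs to the face before the call. Suppose that it differs from $\tilde g$ on a newly fixed arc. The decomposition of $g-\tilde g$ contains a cycle through this arc. All reduced $\tilde z$-costs along the cycle are nonnegative, so its $\tilde z$-cost exceeds $n\ell+1$ and its true cost exceeds $\eta$. Removing one unit along it from $g$ gives a feasible flow cheaper than $g^*$, a contradiction.

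A remaining live cycle has at most $n$ arcs, so $|b(C)|\le n(n\ell+1+\ell)\eta=R\eta$.

The first inclusion follows from the first assertion. For the second, take a live arc and an integral flow of the face that differs from $g^*$ on it. Their difference contains a live cycle through the arc. Sending one unit along this cycle increases the cost of $g^*$ by at most $R\eta$. ■

### 3.2. The choice of $H$

This subsection concerns case (b). It uses the first node of a ball in a random order (Cohen, 1997) and the greedy spanner (Althöfer et al., 1993). That random choices change rarely under deletions is also the basis of the dynamic spanners of Baswana, Khurana and Sarkar (2012). Our deletions may depend on the random choices, and Lemma 3.1 will control this dependence.

Make $\Theta(n^{2/h}\log n)$ independent *trials*, with a sufficiently large constant. A trial consists of a random order of the nodes and an independent random order of all undirected walks of at most $h$ arcs in $G$.

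For a trial, a node $x$ and a radius $j\le h$, consider the walks from $x$ with at most $j$ live arcs. Take the first node that any of them reaches, and then the first walk that ends at this node. Call it the *chosen walk*.

At the start and in step 4 of FIX, do the following:

- Remove from $H$ the arcs that are no longer live.
- Add the arcs of all chosen walks.
- While some live arc has its ends at distance more than $2h$ in $H$, add that arc.

**LEMMA 3.2** *There is a bound $M=O(n^{1+2/h}\log^4n)$ such that, with probability at least $1/2$, at most $M$ arcs ever enter $H$.*

*Proof.* As $\theta$ decreases, consider a chosen walk defined in $L(\theta)$ in place of $L$. The first element of a fixed shrinking set of initial size $k$, in a random order, changes $O(\log k)$ times in expectation. So the end node changes $O(\log n)$ times in expectation, and the walk $O(\log^2n)$ times.

The live sets just before and just after call $t$ both lie between $L(\eta_t)$ and $L(R\eta_{t-1})$. The actual chosen walk can therefore change in that call only if the walk for $L(\theta)$ changes at some $\theta\in(\eta_t,R\eta_{t-1}]$. Each $\theta$ belongs to $O(\log n)$ of these intervals. Summing over trials, nodes and radii, the chosen walks contribute $O(n^{1+2/h}\log^4n)$ arcs with probability at least $3/4$.

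It remains to count the greedy additions. For call $t$ and a node $x$, let $B^-_j$ and $B^+_j$ be the balls of radius $j$ around $x$ in $L(\eta_t)$ and $L(R\eta_t)$. Call $x$ *steady* if $|B_j^+|\le2|B_j^-|$ for all $j\le h$. Along the chain $L(\theta)$, the size of a ball passes a power of two $O(\log n)$ times. Hence each node is unsteady in $O(\log^2n)$ calls.

If $x$ is steady, some odd $j<h$ satisfies

$$|B^+_{j+1}|\le2|B^-_{j+1}|\le2n^{2/h}|B^-_{j-1}|.$$

In each trial, the first node of $B^+_{j+1}$ then lies in $B^-_{j-1}$ with probability at least $n^{-2/h}/2$. The chain has at most $m+1$ members. By a union bound, with probability at least $3/4$ there is such a trial for every node, radius and pair of members that satisfy the displayed inequalities.

Assume this event, and let $y$ be a live neighbour of a steady node $x$. The live balls of radius $j$ around $x$ and $y$ both contain $B^-_{j-1}$ and are contained in $B^+_{j+1}$. In some trial their chosen walks thus have a common end, so the arc between $x$ and $y$ is not added greedily.

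The arcs added greedily in one call therefore join unsteady nodes, and they contain no cycle of at most $2h+1$ arcs. If there are $k$ unsteady nodes, the girth bound gives $O(k^{1+1/h})$ such arcs. Including the initial construction, the total is $O(n^{1+1/h}\log^2n)$. ■

### 3.3. The recursive procedure

Recomputing $z$ on all of $H$ after each FIX would be too expensive. We use levels that are rebuilt at different rates, a device familiar from dynamic graph algorithms such as that of Chen et al. (2022).

Let $M=s$ in case (a), and let $M$ be the bound of Lemma 3.2 in case (b). Fix a constant depth $D$ and put

$$K=\lceil(M+1)^{1/D}\rceil,\qquad M_i=K^{D-i}-1\quad(0\le i\le D).$$

A call REDUCE$(i,X,\lambda)$ receives a set $X\subseteq H$ of at most $M_i$ arcs such that $|z|\le\lambda$ on $H\setminus X$. Its aim is to achieve

$$|z|\le Q\lambda\ \text{ on }H,\qquad\mu\le Q\lambda. \tag{1}$$

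Let $\Gamma$ be the multigraph with arc set $X$ obtained by contracting the components of $H\setminus X$. To *normalize* on a maximal spanning forest of $\Gamma$ is to add potentials, constant on these components, that make $z$ vanish on the forest. This takes $O(|X|)$ data operations and does not change $z$ on $H\setminus X$. Afterwards, each other arc of $X$ carries the sum of $z$ along its fundamental cycle in $\Gamma$.

Below, $\eta_{\rm last}$ is the argument of the latest FIX, initially $\infty$.

```
PROCEDURE REDUCE(i, X, λ);
BEGIN
  IF i = D THEN
    in case (b): WHILE μ > Qλ DO FIX(μ/Q)
  ELSE BEGIN
    REPEAT
      draw a forest of Γ by Theorem 2.3 and normalize on it;
      X' := the M_{i+1} arcs of X with largest |z| (all of X if fewer);
      λ' := max({λ} ∪ {|z(e)| : e ∈ X − X'});
      REDUCE(i+1, X', λ');
      η := max{λ'/Q, λ};
      IF 0 < η ≤ η_last/2 THEN FIX(η);
    UNTIL λ' ≤ Qλ;
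    normalize on any maximal spanning forest of the current Γ;
  END;
END.
```

An arc that leaves $H$ leaves every set $X$. An arc that enters $H$ joins the set $X$ of every active call.

A call of depth $i$ *overflows* when more than $M_i$ arcs have entered $H$ since it began. After each FIX, the outermost overflowing call, if any, is abandoned together with its descendants. Its parent then starts a new pass of the REPEAT loop. Thus $|X|\le2M_i$ at the start of every pass.

We run REDUCE$(0,H,0)$. If the total number of arcs put into $H$ would exceed $M$, we restart the whole computation with new random choices.

**THEOREM 3.1** *For every fixed $\delta>0$, the constants $h$ and $D$ can be chosen so that the optimal flow is found with an expected $s^{1+\delta}(\log n)^{O(1)}$ data operations in case (a), and an expected $O(n^{1+\delta})$ in case (b). The expected bookkeeping is polynomial.*

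*Proof.* We first show that each FIX is legitimate and that a call that is not abandoned achieves (1).

At depth $D$, the set $X$ is empty, so $|z|\le\lambda$ on $H$. Inside the WHILE loop, $\lambda<\mu/Q$, so all arcs of $H$ may be rounded to zero. By Lemma 3.1, $\mu/Q\le R\eta_{\rm last}/Q<\eta_{\rm last}/2$. Each of these calls to FIX destroys the live cycle attaining $\mu$, so the loop ends, and then (1) holds. One binary search locates $Q\lambda$ among the numbers $|b(C)|$. After that, the loop needs no data operations except for arcs entering $H$.

At depth $i<D$, a child that returns guarantees (1) with $\lambda'$ in place of $\lambda$. Since $Q\lambda'\le Q^2\eta$, the requirements of FIX hold, and since $\lambda\le\eta$, only the arcs of $X$ need rounding. At the end of the pass,

$$|b(C)|\le2R\eta\quad\text{for every live cycle }C. \tag{2}$$

If FIX was executed, or skipped because $\eta>\eta_{\rm last}/2$, this is Lemma 3.1. If $\eta=0$, then $\lambda'=0$ and the child has made $z$ vanish on $L$.

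In the last pass $\eta=\lambda$. A cycle of $\Gamma$ extends to a live cycle through at most $n$ arcs of $H\setminus X$. The final normalization therefore gives $|z|\le(2R+n)\lambda\le Q\lambda$ on $X$. Together with (2), this proves (1).

When the outermost call returns, $z=0$ on $L$. By Lemma 3.1, the current face is then exactly the set of flows of minimum cost. The secondary cost is minimized over it by bookkeeping.

We now count the passes. Consider a pass at depth $i$, with $\Gamma$ as at its start, and put $k=\lfloor M_{i+1}/(4\alpha)\rfloor$. Among the sets $B$ of at most $k$ arcs of $\Gamma$, choose one that minimizes

$$\max\{|z(C)|: C\text{ a cycle of }\Gamma-B\},$$

and let $\theta^*$ be the minimum. An empty maximum is $0$. Both $B$ and $\theta^*$ are determined before the forest is drawn.

Call the pass *lucky* if at most $M_{i+1}$ fundamental cycles meet $B$. By Theorem 2.3 and Markov's inequality, this has conditional probability at least $3/4$. In a lucky pass,

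$$\lambda'\le\max\{\lambda,\theta^*\}. \tag{3}$$

During one call, the components of $H\setminus X$ only split. For the analysis, mark the ends of all arcs that belong to $X$ at the start of some pass of the call. There are at most $4M_i$ marks. When a component splits during a pass, designate a part with the most marks as its main part. An arc of $\Gamma$ is *damaged* in the pass if it ceases to be live or if one of its ends falls outside the main part. The latter event halves the number of marks in the component of that end. So one call has $O(M_i\log n)$ damage events.

We claim that a lucky pass that is completed with $\lambda'>Q\lambda$ damages more than $k$ arcs. Every cycle of undamaged arcs of $\Gamma$ extends, through the main parts, to a cycle that is live at the end of the pass. If at most $k$ arcs were damaged, (2) would give

$$\theta^*\le2R\lambda'/Q+n\lambda<\lambda',$$

contrary to (3). Thus one call has $O(K\alpha\log n)$ such passes.

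Every other lucky pass is the last pass of its call, or ends because its child overflows. At depth $i$ there are at most $M/(M_{i+1}+1)<K^{i+1}$ passes of the latter kind in one attempt. Let $I_i$ be the expected number of passes at depth $i$ in one attempt, and put $I_{-1}=1$. Then

$$I_i\le\tfrac43\bigl(O(K\alpha\log n)\,I_{i-1}+K^{i+1}\bigr).$$

As $D$ is constant, $I_i\le K^{i+1}(\log n)^{O(1)}$.

Apart from its child and the arcs entering $H$, a pass at depth $i$ uses $O(K^{D-i}\log n)$ data operations. One attempt therefore uses $M^{1+1/D}(\log n)^{O(1)}$ in expectation. By Lemma 3.2, the expected number of attempts is at most two. Large enough $h$ and $D$ give the stated bounds.

The bookkeeping consists of polynomially many integer flow computations, forest samplings and searches among the $n^{O(h)}$ short walks and cycles. ■

## 4. The scaling algorithm for real capacities

Real capacities can have about $m$ different orders of magnitude, and we cannot afford case (b) of Theorem 3.1 for each of them. We therefore process the arcs by decreasing capacity, guessing that each lies at one of its bounds. A guess needs only a small subnetwork and case (a).

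A wrong guess will lead to the discovery of an interior arc. As in Orlin (1993), such an arc is contracted, and this can happen at most $n-1$ times.

### 4.1. Labellings and rounded problems

A *labelling* $(F,d)$ consists of a set $F$ of interior arcs and a finite value $d(e)\in\{0,c(e)\}$ for every arc. It defines a network $G(F,d)$ as follows:

- Reduce both costs by potentials that make them vanish on $F$, and contract the trees of $F$.
- Reverse every remaining arc with $d(e)=c(e)$, negating its costs.
- Give each contracted node the supply $v_d$, equal to its total supply minus the net outflow of $d$.

The optimal flow of $G(F,d)$ is

$$y^*(e)=|f^*(e)-d(e)|\qquad(e\notin F).$$

Indeed, $y^*$ is feasible, and a negative residual cycle for it would extend through $F$ to one for $f^*$. To *flip* an arc is to replace $d(e)$ by its other bound.

Let $E$ be a set of arcs of $G(F,d)$, and let $u,\kappa>0$ with $\kappa/u\le n^{O(1)}$. The operation SOLVE$(E,u,\kappa)$ works on these arcs and their ends:

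1. Set $\tilde c(e)=\lfloor\min\{c(e),\kappa\}/u\rfloor$.
2. Form the vector $a=\lfloor v_d/u\rfloor$, with entries truncated at $\pm\lceil m\kappa/u\rceil$.
3. Among integer vectors between $0$ and $\tilde c$, find one whose net outflow $\tilde v$ minimizes $\|\tilde v-a\|_1$. This is an integer minimum cost flow computation.
4. Use Theorem 3.1 to return the optimal flow $\tilde y$ for the capacities $\tilde c$ and supplies $\tilde v$.

**LEMMA 4.1** *If $y^*\le\kappa$ on $E$ and $y^*\le\beta$ outside $E$, then $|u\tilde y-y^*|\le7m(u+\beta)$ on $E$.*

*Proof.* Let $v^\circ$ be the net outflow of $y^*$ restricted to $E$. This restriction is optimal for the supplies $v^\circ$ and the capacities $\min\{c,\kappa\}$. There are at most $2m$ nodes involved, so $\|ua-v^\circ\|_1\le2m(u+\beta)$. Truncation does not increase this distance, since $|v^\circ|\le m\kappa$.

The vector $\lfloor y^*/u\rfloor$ is a candidate in step 3, so $u\|\tilde v-a\|_1\le4mu+2m\beta$. Hence $\|u\tilde v-v^\circ\|_1\le6mu+4m\beta$. Rounding changes the capacities by at most $mu$ in total. Lemma 1.1 completes the proof. ■

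### 4.2. The algorithm

Put $P=64m$. Each phase starts with a labelling and a number $\Delta$ such that $y^*\le\Delta$. An arc outside $F$ is *small* if $c(e)\le2\Delta$. At the start of the phase the small arcs are *open*, and the other arcs outside $F$ are *closed*.

Let $\gamma$ be the largest open capacity, or $0$ if no arc is open. The *window* is the set of open arcs of capacity at least $\gamma/P$. A *state* is a labelling together with its set of closed arcs. A state *passes* if $G(F,d)$ has no negative directed cycle of closed arcs.

```
ALGORITHM GUESS AND CONTRACT;
BEGIN
  sort the capacities and construct the table;
  F := ∅;  d := 0;
  Δ := the sum of all |v(x)| and all finite capacities;
  LOOP
    mark the small arcs open and the other arcs outside F closed;
    Z := the n small arcs of largest capacity (all of them if fewer);
    k := 0;  save state 0;
    WHILE γ > 0 and the window E is contained in Z DO
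    BEGIN
      u := γ/P;  ỹ := SOLVE(E, u, γ);
      FOR each e in E with c(e) > γ/2 DO
      BEGIN
        IF u·ỹ(e) > c(e)/2 THEN flip e;
        close e;
      END;
      k := k + 1;  update γ;  save state k;
    END;
    IF state k passes THEN j := k
    ELSE find by bisection a passing state j such that state j+1 fails;
    restore state j;
    σ := ‖v_d‖₁ + mγ;
    IF σ = 0 THEN
      set f := d outside F, complete f on the forest F, and RETURN f;
    u := σ/P⁵;  ỹ := SOLVE(A − F, u, 3σ);
    FOR each e outside F with ỹ(e) > 7m DO
      IF ỹ(e) ≥ c̃(e) − 7m THEN flip e ELSE add e to F;
    Δ := σ/P⁴;
  END LOOP;
END.
```

**LEMMA 4.2** *Every phase starts with a labelling for which $y^*\le\Delta$. In every phase $\sigma\le P\Delta$, so $\Delta$ decreases by a factor of at least $P^3$. The returned flow is $f^*$.*

*Proof.* The initial $\Delta$ bounds $f^*$, because the flow on an interior arc is determined by the supplies and the saturated arcs across a cut of the forest.

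Suppose that $y^*\le\Delta$ at the start of a phase. Call a state *right* if $y^*(e)\le c(e)/2$ on every closed arc. In a right state all closed arcs are residual for $y^*$, so the state passes. State 0 is right, and the bisection is therefore well defined.

In the passing state $j$, set all supplies and all open capacities to zero. The optimal flow of the resulting problem is zero. Lemma 1.1 and flow conservation give

$$\|y^*\|_\infty\le\sigma\le3m\max\{\|y^*\|_\infty,\gamma\}. \tag{4}$$

If $\sigma=0$, the output is thus $f^*$. Only small arcs were flipped in the WHILE loop, so $\|y^*\|_\infty$ and $\gamma$ are at most $2\Delta$. Hence $\sigma\le6m\Delta\le P\Delta$.

For the last SOLVE of the phase, Lemma 4.1 applies with $\beta=0$ and gives $|u\tilde y-y^*|\le7mu$. There are three kinds of arcs.

- An arc added to $F$ has $0<y^*(e)<u\tilde c(e)\le c(e)$, so it is interior.
- An arc left unchanged has $y^*(e)\le14mu$.
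- A flipped arc has $c(e)\le3\sigma$. Otherwise we would have $\tilde c(e)=3P^5$ and $\tilde y(e)\le P^5+7m$, and the arc would not be flipped. After the flip, $y^*(e)\le(14m+1)u$.

Since $(14m+1)u\le\sigma/P^4$, the invariant is restored. ■

**LEMMA 4.3** *There are at most $n+m/n$ phases.*

*Proof.* Consider a phase that does not return. Let $\Delta'=\sigma/P^4$, let $\gamma_i$ be the value of $\gamma$ in state $i$, and put

$$\rho=\max_{e\notin F}\min\{f^*(e),\,c(e)-f^*(e)\},$$

with $F$ as at the start of the phase. By Lemma 4.2, $F$ grows if $\rho>\Delta'$. In a right state, $y^*\le\rho$ on all closed arcs.

Suppose that state $i<k$ is right and $\rho\le\gamma_i/P$. Then $y^*\le\gamma_i/P$ outside the window. By Lemma 4.1, the error of SOLVE is at most $14m\gamma_i/P$. Each arc being closed has capacity above $\gamma_i/2$, and its optimal flow is within $\gamma_i/P$ of a bound. Since $(14m+1)/P<1/4$, the algorithm selects that bound, and state $i+1$ is right.

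*Case 1: some state is not right.* Let $i+1$ be the first such state. By the preceding paragraph, $\gamma_i<P\rho$. States $0,\dots,i$ pass, so $j\ge i$. In state $j$, the arcs already closed in state $i$ have $y^*\le\rho$, and all the others have capacity at most $\gamma_i$. By (4), $\sigma\le3mP\rho$. Hence $\Delta'<\rho$ and $F$ grows.

*Case 2: all states are right.* Then $j=k$, and (4) gives $0<\sigma\le3m\max\{\rho,\gamma_k\}$. If $\rho\ge\gamma_k$, again $F$ grows. Otherwise $\gamma_k>0$, so the WHILE loop stopped because the window contained an arc outside $Z$. Then $Z$ has $n$ arcs, all of capacity at least $\gamma_k/P>2\Delta'$. These arcs are never small again.

At most $n-1$ phases enlarge $F$, at most $m/n$ are of the last kind, and one phase returns. ■

**THEOREM 4.1** *Fix $\varepsilon>0$. Under assumptions 1–3, GUESS AND CONTRACT returns an exact minimum cost flow for arbitrary real data, using an expected*

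$$O(n^{2+\varepsilon})$$

*data operations. If the supplies and finite capacities are integers, the expected number is also*

$$O\bigl(m\log^3n+n^{1+\varepsilon}(1+\log\bar c)\bigr).$$

*The expected bookkeeping time is polynomial in $n$, of a degree depending on $\varepsilon$.*

*Proof.* Correctness follows from Lemmas 4.2 and 4.3. Apply Theorem 3.1 with $\delta=\varepsilon/2$. Sorting and the table take an expected $O(m\log^3n)$ data operations.

We maintain the net outflow of $d$ at every original and contracted node, at $O(1)$ data operations per flip. Computing the potentials of $F$, the contracted supplies and $\sigma$ takes $O(n)$ per phase. Restoring a saved state takes none.

In the WHILE loop, $\gamma$ at least halves in every iteration. Each arc of $Z$ therefore belongs to $O(\log n)$ windows. Each window has at most $n$ arcs, and its reduced costs take $O(1)$ data operations per arc. By case (a) of Theorem 3.1, the loop uses $n^{1+\delta}(\log n)^{O(1)}$ data operations in expectation.

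A state is tested by case (b), on $G$ itself and with zero supplies. Allow one unit in either direction on each arc of $F$, one unit away from $d(e)$ on each closed arc, and no flow on open arcs. The state passes exactly when the optimal circulation is zero. A phase makes $O(\log n)$ tests.

The last SOLVE of a phase also uses case (b). We leave $F$ uncontracted, give its arcs bounds too large to be attained in either direction, and place each contracted supply at one node of its tree.

In this SOLVE, only capacities in $[\sigma/P^5,3\sigma]$ need individual rounding, and only their arcs can then be flipped. They are located by binary search. By Lemma 4.2, $\sigma$ decreases by a factor of at least $P^3$ between phases. Each arc thus lies in this range in $O(1)$ phases, and these roundings and flips take $O(m\log n)$ data operations over the whole run.

With at most $T$ phases, the expected total is

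$$O(m\log^3n)+T\,n^{1+\delta}(\log n)^{O(1)}.$$

Lemma 4.3 gives $T\le2n$, which proves the first bound. For integer supplies and capacities, $\sigma$ is an integer, initially at most $n^{O(1)}\bar c$. Then $T=O(\log(n\bar c))$, which proves the second. Each phase has polynomial expected bookkeeping by Theorem 3.1. ■

## 5. Conclusions and remarks

For dense networks, Theorem 4.1 lowers the number of operations on the data from about $n^4$ in the algorithms of Ciupală and Orlin to $n^{2+\varepsilon}$. It improves on Orlin's count whenever $m\ge n^{1+\varepsilon}$. For $m=O(n)$ and unrestricted capacities it gives no improvement.

The exponent 2 cannot be lowered. In an assignment problem on a complete bipartite graph with equal costs, an algorithm that is always correct must inspect the cost of every arc it leaves unused. Otherwise, lowering that cost would make its answer wrong. This requires $\Omega(n^2)$ data operations.

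Positive lower bounds can be removed by the usual shift of the flow, with $O(m)$ further data operations. Every number derived from the data arises from an expected polynomial number of additions and subtractions. For rational input, the algorithm is therefore strongly polynomial in expectation.

We have not improved the total running time: the table alone has $n^{\Theta(1/\varepsilon)}$ entries. It remains open whether the bookkeeping can also be done in $O(n^{2+\varepsilon})$ time.
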